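# Nearly Optimal Interaction Complexity for Reinforcement Learning in Only-Costly-Observable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Only-Costly-Observable MDP (OCOMDP) the state can be seen only through one action, which costs $C$ and may disturb the environment. We present DF-MAX, an algorithm for unknown OCOMDPs with $n$ states and $k$ ordinary actions. In a single run of $\tilde O\big(n^2kT^2(T+C)/\epsilon^3\big)$ steps, it comes within $\epsilon$ of the optimal $T$-step return from the worst initial distribution. We also prove that $\tilde\Omega\big(n^{3/2}kT^2(T+C)/\epsilon^3\big)$ steps are necessary once $n$ and $T$ are at least logarithmic in the parameters. This determines the joint dependence on $k$, $T$, $C$ and $\epsilon$ up to logarithmic factors.

## Introduction

An agent in an Unobservable MDP (UMDP) acts blindly: its actions move a hidden state, and it sees neither the state nor its rewards. An OCOMDP gives the agent one more action, which shows the state for a price. That action has a transition law of its own, so looking at the state may ruin the plan in progress. In particular, the agent may never get to see both ends of an ordinary transition.

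Fox & Tennenholtz (2007) introduced this model and showed that it can be learned in one run, with no resets and no mixing assumptions. Their algorithm, UR-MAX, has polynomial *interaction complexity*, which is the number of steps it needs for its average payoff to be near-optimal. Substituting its parameters gives

$$\tilde\Theta\!\left(\frac{n^6k}{\epsilon^3}\Big(T+\frac{C+1}{\epsilon}\Big)^6\right)$$

steps. We know of no later improvement in this setting, and of no lower bound specific to it.

Several neighboring models have been studied since. In that of Nam, Fleming, & Brunskill (2021), observing does not affect the dynamics. Ryabchenko & Mou (2025) study episodic learning with observations triggered by actions. Gao et al. (2025) prove polynomial learnability when a measurement accompanies the control action and has side effects.

The closest quantitative results concern revealing POMDPs, since the dynamics of an OCOMDP are two-step revealing. The bound of Chen, Bai, & Mei (2022), as restated by Chen et al. (2023), evaluates here to $\tilde O(n^3k^3T^3/\epsilon^2)$ episodes. It covers more general dynamics, but assumes resets and observed rewards. Even with those assumptions, amortizing a loss of $T+C$ per episode would take $\tilde O(n^3k^3T^3(T+C)/\epsilon^3)$ steps.

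We present DF-MAX, whose interaction complexity in the original setting is

$$\tilde O\!\left(\frac{n^2k\,T^2\,(T+C)}{\epsilon^3}\right).$$

It competes with the optimal policy of the OCOMDP itself, and hence with that of the UMDP. For fixed $n$, $k$ and $T$, the bound falls from $(C+1)^6/\epsilon^9$ to $(C+1)/\epsilon^3$. Our lower bound holds already for the UMDP benchmark, and leaves a gap of $\sqrt n$ and logarithmic factors.

UR-MAX estimates a belief by reproducing it many times. DF-MAX never needs to reproduce a belief. It replaces the hidden state by a forecast, and fits the transitions by linear regression on the forecasts. The forecasts need not be accurate. They only have to pass the statistical tests on which the regression relies, and this can be guaranteed by *defensive forecasting* (Levin 1976; Vovk, Takemura, & Shafer 2005).

We also use optimism (Brafman & Tennenholtz 2002), randomly timed paid observations (Cesa-Bianchi, Lugosi, & Stoltz 2005), average Bellman errors (Jiang et al. 2017), and the Gaussian-mixture analysis of least squares (Abbasi-Yadkori, Pál, & Szepesvári 2011).

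The lower bound combines a tree, a combination lock and the testing problem of Paninski (2008). This combination is due to Chen et al. (2023), whose instances are not OCOMDPs and whose episode bound is linear in the horizon. We add a mechanism which accumulates a weak signal over many passes through the lock, giving the factor $T^2$, and another which makes each useful observation lose nearly $T+C$.

The next section fixes the model and the learning goal. We then describe DF-MAX, analyze it, and prove the lower bound. We close with two extensions and the questions that remain open.

## Models

**Definition 1 (UMDP and OCOMDP)** *An UMDP $M$ consists of a set $S$ of $n$ states, a set $A$ of $k\ge1$ ordinary actions, a reward function $r:S\to[0,1]$, and a stochastic matrix $P_a$ for each $a\in A$. An OCOMDP $M'$ extending $M$ has the action set $A'=A\cup\{\alpha\}$, a further stochastic matrix $P_\alpha$, and a cost $C\ge0$.*

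The process starts at $s_0\sim b_0$ and moves by $s_{i+1}\sim P_{a_i}(s_i,\cdot)$. If $a_i=\alpha$ the agent is shown $s_i$, and otherwise it is shown nothing. The *payoff* of the step is $r(s_{i+1})-CI_{[a_i=\alpha]}$, and is not shown.

A *history* lists the actions and observations so far. A policy chooses actions from histories, possibly at random. The *return* $U_{M'}(b,\pi,N)$ is the expected average payoff of the first $N$ steps of $\pi$ from $s_0\sim b$. The return $U_M$ is the same quantity for policies which never take $\alpha$.

For a horizon $T$, define

$$U^*_M=\min_b\max_\pi U_M(b,\pi,T),\qquad U^*_{M'}=\min_b\max_\pi U_{M'}(b,\pi,T).$$

Clearly $0\le U^*_M\le U^*_{M'}\le1$. The learner is given $S,A,r,C,T$ and a margin $\epsilon\in(0,1]$, but no transition matrix. The goal in the main theorem of Fox & Tennenholtz is a $\bar T$-step return of at least $U^*_M-\epsilon$, with $\bar T$ small.

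**Definition 2 (Hypotheses and Plans)** *A hypothesis is a family $Q=(Q_a)_{a\in A'}$ of stochastic matrices, and $U^*_Q$ is the value of $U^*_{M'}$ when $P$ is replaced by $Q$. A plan is a deterministic $T$-step policy. It is tidy for $Q$ if, whenever $\alpha$ shows a state $o$, its continuation is optimal in $Q$ for the distribution $Q_\alpha(o,\cdot)$ and the remaining number of steps. This is required even after histories of probability zero.*

Fix $Q$ and a plan $\pi$. Let $V_h(s)$ be the expected total payoff in $Q$ of the remaining steps, when $\pi$ continues from history $h$ and state $s$. Thus $V_h=0$ when $|h|=T$. If $a=\pi(h)$, and $h'$ is the history which results from taking $a$ in $s$, then

$$V_h(s)=-CI_{[a=\alpha]}+\big(Q_a(r+V_{h'})\big)(s).\tag{1}$$

Vectors are columns, $b_s$ is the unit vector of state $s$, and $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. The empty history is $\emptyset$.

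## DF-MAX

The algorithm runs in $J$ phases. In each phase it selects the most optimistic hypothesis consistent with its data. Since it does not know the current state, it draws a plan from a mixture which is good, under that hypothesis, from every state.

Most phases simply execute the plan. With a small probability $p$, the phase is a *probe* of one random step of the plan. The algorithm announces a forecast $z\in\Delta(S)$ of the state before that step. A fair coin then decides whether to observe the state before the step or the state after it. Observations of the first kind test the forecasts, and those of the second kind are the responses in the regression.

The *context* of a probe is a triple $(Q,a,v)$. It consists of the hypothesis, the probed action, and a vector $v\in[-1,1]^S$ of rescaled values of the next state.

**Definition 3 (Tests)** *Given $\lambda>0$, a test $\omega$ assigns a vector $\phi_\omega\in\mathbb R^S$ to every context $(Q,a,v)$ and forecast $z$. There are two kinds of tests:*

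- *$\omega=(a',u,\theta)\in A'\times\{\pm1\}^S\times\mathbb R^S$, with $\phi_\omega=I_{[a=a']}(\theta^\top z)\,u$;*
- *$\omega=D$, a hypothesis with entries in $\{0,1\}$, with $\phi_\omega=\lambda(Q_a-D_a)v$.*

*A random test is of each kind with probability $\frac12$. Its components are independent, with $a',u,D$ uniform and $\theta$ standard Gaussian. In a given context, the gain of $\omega$ at state $s$ is*

$$e_\omega(z,s)=\exp\!\Big(\phi_\omega(s)-z^\top\phi_\omega-\tfrac12\|\phi_\omega\|_\infty^2\Big).$$

The algorithm keeps the product $W(\omega)$ of the gains of each test. Ties below are broken by any fixed rule.

**DF-MAX$(S,A,r,C,T,\epsilon)$:**

1. Initialize:
   - Set $p=\frac{\epsilon T}{8(T+C)}$.
   - Let $J$ be the least positive integer with $pJ\ge k(54nT\iota/\epsilon)^2$, where $\iota=\ln(4nkJ)$.
   - Set $\beta=11\sqrt{n\iota}$ and $\lambda=\sqrt{nk\iota/(pJ)}$.
   - Set $W\equiv1$. For each $a\in A'$, set the $n\times n$ matrices $\Lambda_a=I$ and $Y_a=0$.
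2. Repeat for $J$ phases, halting once $\bar T=JT$ steps have been taken:
   - Let $\mathcal C$ be the set of hypotheses $Q$ such that
   $$\|(Q_a-\Lambda_a^{-1}Y_a)w\|_{\Lambda_a}\le\beta\quad\text{for all }a\in A',\ w\in[-1,1]^S.$$
   - Choose $Q\in\mathcal C$ maximizing $U^*_Q$, or any hypothesis if $\mathcal C$ is empty.
   - Draw $\pi$ from Plan$(Q)$.
   - With probability $p$ execute Probe$(Q,\pi)$. Otherwise run $\pi$ for $T$ steps.

**Probe$(Q,\pi)$:**

1. Draw $i$ uniformly from $\{0,\dots,T-1\}$ and run $i$ steps of $\pi$. Let $\sigma$ be the hidden state reached, and $a$ the next action of $\pi$.
2. If $a=\alpha$, take it now. In either case the history $h'$ which follows $a$ is known.
3. Write $r+V_{h'}=c\mathbf 1+\frac T2v$, where $c$ is the midpoint of the range of $r+V_{h'}$. Set $z$ to Forecast$(Q,a,v)$.
4. Add $zz^\top$ to $\Lambda_a$, and toss a fair coin $\xi\in\{0,1\}$.
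   - If $\xi=0$, observe $\sigma$ by taking $\alpha$, unless line 2 already did so. Multiply each $W(\omega)$ by $e_\omega(z,\sigma)$.
   - If $\xi=1$, take $a$, unless line 2 already did so. Then take $\alpha$ to observe the successor $\sigma'$ of $\sigma$, and add $2zb_{\sigma'}^\top$ to $Y_a$.
5. Take ordinary actions until the phase has lasted $T+1$ steps.

**Forecast$(Q,a,v)$:** Return $z\in\Delta(S)$ such that $\mathbf E_\omega[W(\omega)e_\omega(z,s)]\le1$ for every $s\in S$.

**Plan$(Q)$:** Return a distribution over tidy plans which maximizes $\min_s\mathbf E_\pi V_\emptyset(s)$.

The maximum over $\mathcal C$ is attained, since $\mathcal C$ is compact and $U^*_Q$ is continuous in $Q$. Lemmas 5 and 6 show that the other steps are well defined.

## Analysis

**Theorem 4 (DF-MAX Correctness)** *Let $M'$ be an OCOMDP extending $M$, and let $\bar\pi$ be the policy of* DF-MAX$(S,A,r,C,T,\epsilon)$. *Its number of steps satisfies*

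$$\bar T=O\!\left(\frac{n^2kT^2(T+C)}{\epsilon^3}\,\ln^2\frac{2nk(T+C)}{\epsilon}\right),$$

*and for every initial distribution $b_0$,*

$$U_{M'}(b_0,\bar\pi,\bar T)\ \ge\ U^*_{M'}-\epsilon\ \ge\ U^*_M-\epsilon.$$

The bound on $\bar T=JT$ follows from the definitions of $p$ and $J$. For the return, we show that the one-step errors of the chosen hypotheses have a small expected sum over the probes. As the probes are a random sample of all steps, this controls the whole run.

For the analysis we let all $J$ phases finish, and discard the surplus steps at the end. Let $K$ be the number of probes, so that $\mathbf EK=pJ$. When phase $j$ is a probe, its variables are written $Q^j,a_j,v_j,z_j,\sigma_j,\sigma'_j,\xi_j$. Unless stated otherwise, sums over $j$ range over probes. Since $\|z_j\|_2\le1$, at all times

$$\ln\det\Lambda_a\le n\ln(1+J)\le n\iota.\tag{2}$$

Let $\mathcal F_j$ be the whole past, hidden states included, up to the moment when $\sigma_j$ is reached. In a phase without a probe, use the moment of the decision not to probe. The context and forecast of a probe are determined by $\mathcal F_j$. Given $\mathcal F_j$, the coin $\xi_j$ is fair, and when it is $1$ we have $\sigma'_j\sim P_{a_j}(\sigma_j,\cdot)$. This includes the case $a_j=\alpha$, where the context depends on $\sigma_j$ but not on its successor.

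**Lemma 5 (Planning)** *If $\pi$ is drawn from* Plan$(Q)$, *then $\mathbf E_\pi V_\emptyset(s)\ge TU^*_Q$ for every $s$. The vector $v$ in line 3 of Probe lies in $[-1,1]^S$.*

**Proof** Once $\alpha$ shows $o$, the next state in $Q$ has distribution $Q_\alpha(o,\cdot)$, whatever happened earlier. Replacing the continuation by an optimal one therefore decreases no entry of $V_\emptyset$. Doing this for the observations at steps $0,1,\dots,T-1$ in turn makes any plan tidy. Randomized policies are mixtures of plans, so

$$TU^*_Q=\min_b\max_{\pi\text{ tidy}}b^\top V_\emptyset.$$

There are finitely many plans, and the minimax theorem gives the first claim.

Now fix a nonempty history $h$. The actions from $h$ up to and including the next $\alpha$, or up to the end if there is none, do not depend on the state. Say there are $l$ of them. Their cost is a constant, and their total reward is in $[0,l]$. Given the observation, the expected payoff of the later steps is an optimal value. It lies in $[0,T-|h|-l]$, because avoiding $\alpha$ earns at least $0$. Hence the entries of $r+V_h$ lie in an interval of length $1+T-|h|\le T$. ■

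The next lemma is the standard fixed-point argument of defensive forecasting, applied to our tests.

**Lemma 6 (Forecast Existence)** *The Forecast procedure always has a solution, and $\mathbf E_\omega W(\omega)\le1$ throughout the run.*

**Proof** The inequality holds initially, and every solution preserves it. Assume that it holds now, and put $F(z,s)=\mathbf E_\omega[W(\omega)e_\omega(z,s)]$. Gains are continuous in $z$ and at most $\sup_x e^{2x-x^2/2}=e^2$. So $F$ is continuous in $z$, by dominated convergence. Hoeffding's lemma gives $\sum_sz(s)e_\omega(z,s)\le1$, and therefore

$$\sum_sz(s)F(z,s)\le1.$$

Let $f(z)$ have entries $\max\{F(z,s)-1,0\}$. By Brouwer's theorem, the map $z\mapsto(z+f(z))/(1+\|f(z)\|_1)$ has a fixed point in $\Delta(S)$. There, $f(z)=\|f(z)\|_1z$. If $f(z)\ne0$, then $F(z,s)>1$ on the whole support of $z$, contradicting the last display. Thus $f(z)=0$. ■

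**Lemma 7 (Calibration)** *After every phase of every run, for all $a\in A'$ and $u\in[-1,1]^S$,*

$$\Big\|\sum_{j:\,a_j=a,\ \xi_j=0}\big(u(\sigma_j)-z_j^\top u\big)z_j\Big\|_{\Lambda_a^{-1}}\le2\sqrt{n\iota}.\tag{3}$$

*Moreover, the vectors $d_j=(Q^j_{a_j}-P_{a_j})v_j$ satisfy*

$$\sum_{j:\,\xi_j=0}\big(d_j(\sigma_j)-z_j^\top d_j\big)\le\frac{2nk\iota}{\lambda}+2\lambda K.\tag{4}$$

**Proof** By convexity, it suffices to prove (3) for $u\in\{\pm1\}^S$. Let $X$ be the sum in (3), and let $\Gamma=I+\sum z_jz_j^\top$, summed over the same probes. Then

$$W(a,u,\theta)=\exp\big(\theta^\top X-\tfrac12\theta^\top(\Gamma-I)\theta\big).$$

Integrating over $\theta$ and using Lemma 6, we get

$$(\det\Gamma)^{-1/2}\exp\big(\tfrac12\|X\|^2_{\Gamma^{-1}}\big)\le2(k+1)2^n.$$

As $\Gamma\preceq\Lambda_a$, inequality (2) gives

$$\|X\|^2_{\Lambda_a^{-1}}\le\|X\|^2_{\Gamma^{-1}}\le n\iota+2\ln(2k+2)+n\ln4\le4n\iota.$$

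There are $n^{n(k+1)}$ tests of the second kind. For each of them $\|\phi_D\|_\infty\le2\lambda$, and Lemma 6 gives

$$\ln W(D)\le\ln2+n(k+1)\ln n\le2nk\iota.$$

Expanding $\ln W(D)$ and dividing by $\lambda$ yields (4) with $D$ in place of $P$. The left side of (4) is affine in $P$, and $P$ is a convex combination of such hypotheses $D$. ■

We next use the following form of Theorem 1 of Abbasi-Yadkori, Pál, & Szepesvári (2011). Let $x_j\in\mathbb R^n$ be $\mathcal F_j$-measurable. Let $\zeta_j$ be $\mathcal F_{j+1}$-measurable, with $\mathbf E[\zeta_j\mid\mathcal F_j]=0$ and $|\zeta_j|\le B$. Then with probability at least $1-\delta$, for all $l$,

$$\Big\|\sum_{j\le l}\zeta_jx_j\Big\|^2_{\Gamma_l^{-1}}\le B^2\Big(\ln\det\Gamma_l+2\ln\frac1\delta\Big),\qquad\Gamma_l=I+\sum_{j\le l}x_jx_j^\top.\tag{5}$$

**Lemma 8 (Confidence)** *With probability at least $1-\frac1J$, we have $P\in\mathcal C$ in every phase.*

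**Proof** Fix $a\in A'$ and $w\in\{\pm1\}^S$, and let $u=P_aw\in[-1,1]^S$. For a probe with $a_j=a$, set $x_j=z_j$ and

$$\zeta_j=\begin{cases}2w(\sigma'_j)-z_j^\top u,&\text{if }\xi_j=1;\\ z_j^\top u-2u(\sigma_j),&\text{if }\xi_j=0.\end{cases}$$

In all other phases set both to zero. Then $|\zeta_j|\le3$. Given $\mathcal F_j$ and $\xi_j=1$, the mean of $w(\sigma'_j)$ is $u(\sigma_j)$, so $\mathbf E[\zeta_j\mid\mathcal F_j]=0$. The definitions of $Y_a$ and $\Lambda_a$ give the identity

$$(Y_a-\Lambda_aP_a)w=\sum_{j:\,a_j=a}\zeta_jz_j+2\sum_{j:\,a_j=a,\ \xi_j=0}\big(u(\sigma_j)-z_j^\top u\big)z_j-u.$$

We bound the three terms in the norm $\|\cdot\|_{\Lambda_a^{-1}}$. Apply (5) with $1/\delta=(k+1)2^nJ$, and take a union bound over $a$ and $w$. With probability at least $1-\frac1J$, the first term is always at most

$$3\sqrt{n\iota+2\iota+n\ln4}\le6\sqrt{n\iota}.$$

The second is at most $4\sqrt{n\iota}$ by (3), and the third is at most $\sqrt n$. Therefore

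$$\|(P_a-\Lambda_a^{-1}Y_a)w\|_{\Lambda_a}=\|(Y_a-\Lambda_aP_a)w\|_{\Lambda_a^{-1}}\le\beta.$$

Convexity extends this to all $w\in[-1,1]^S$. ■

**Lemma 9 (Probed Errors)** $\ \mathbf E\sum_jd_j(\sigma_j)\le54n\iota\sqrt{kpJ}$.

**Proof** The coin $\xi_j$ is fair given $\mathcal F_j$, which determines $d_j$, $z_j$ and $\sigma_j$. Together with (4), this gives

$$\mathbf E\sum_j\big(d_j(\sigma_j)-z_j^\top d_j\big)=2\,\mathbf E\sum_{j:\,\xi_j=0}\big(d_j(\sigma_j)-z_j^\top d_j\big)\le8\sqrt{nk\iota pJ}.$$

It remains to bound $\sum_jz_j^\top d_j$. Let $\ell_j=\|z_j\|_{\Lambda_{a_j}^{-1}}\le1$, with the matrix taken at the start of phase $j$. The probe multiplies $\det\Lambda_{a_j}$ by $1+\ell_j^2$, so by (2),

$$\sum_j\ell_j^2\le2\sum_j\ln(1+\ell_j^2)\le2(k+1)n\iota\le4nk\iota.$$

On the event of Lemma 8, both $P$ and $Q^j$ belong to the set $\mathcal C$ of phase $j$. Thus $\|d_j\|_{\Lambda_{a_j}}\le2\beta$, and two applications of Cauchy–Schwarz give

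$$\sum_jz_j^\top d_j\le2\beta\sum_j\ell_j\le44n\iota\sqrt{kK}.$$

Outside that event the sum is at most $2J$. By Jensen's inequality its expectation is at most $44n\iota\sqrt{kpJ}+2$. Adding the two bounds proves the lemma, since $pJ\ge1$ and $\iota\ge1$. ■

**Lemma 10 (Value of the Plans)** *For each phase $j$, let $G_j$ be the expected total payoff in $M'$ of running its plan in full, from the state in which the phase begins. Then*

$$\sum_{j=1}^J\mathbf EG_j\ge JTU^*_{M'}-T-27nT^2\iota\sqrt{kJ/p}.$$

**Proof** Condition on the past at the start of phase $j$, including its first state $s_0$, and on its plan. Write $Q=Q^j$, and let $(s_i,h_i,a_i)_i$ describe a full run of the plan in $M'$. The history $h_{i+1}$ is determined by $h_i$ and $s_i$. By (1),

$$V_{h_i}(s_i)-\mathbf E\big[r(s_{i+1})-CI_{[a_i=\alpha]}+V_{h_{i+1}}(s_{i+1})\,\big|\,h_i,s_i\big]=\big((Q_{a_i}-P_{a_i})(r+V_{h_{i+1}})\big)(s_i).$$

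The expectations of the left sides sum to $V_\emptyset(s_0)-G_j$. Since $(Q_a-P_a)\mathbf 1=0$, the right side is the value that $\frac T2d_j(\sigma_j)$ takes when step $i$ is probed. Each step is probed with probability $p/T$, and a probe follows the plan until that step. Removing the conditioning, we obtain

$$\mathbf E[V_\emptyset(s_0)-G_j]=\frac{T^2}{2p}\,\mathbf E\big[I_{[j\text{ is a probe}]}\,d_j(\sigma_j)\big].$$

Given $Q^j$, the plan is drawn independently of $s_0$. By Lemmas 5 and 8 and the optimistic choice of $Q^j$,

$$\mathbf EV_\emptyset(s_0)\ge T\,\mathbf EU^*_{Q^j}\ge TU^*_{M'}-\frac TJ.$$

Sum over the phases and apply Lemma 9. ■

**Proof (Theorem 4: DF-MAX Correctness)** A full run of the plan of phase $j$ collects a reward of at most $T$, so its expected observation cost is at most $T-G_j$. A probe executes a prefix of the plan and takes $\alpha$ at most once more. Rewards are nonnegative, so its conditional expected payoff is at least $G_j-T-C$. The expected payoff of phase $j$ is therefore at least $\mathbf EG_j-p(T+C)$.

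The $J$ phases last $JT+K$ steps. Discarding the last $K$ steps loses at most $\mathbf EK=pJ\le pJ(T+C)$ in expectation. Using Lemma 10 and dividing by $JT$,

$$U_{M'}(b_0,\bar\pi,\bar T)\ge U^*_{M'}-\frac1J-27nT\iota\sqrt{\frac{k}{pJ}}-\frac{2p(T+C)}{T}.$$

By the choice of $p$ and $J$, the three losses are at most $\frac\epsilon8$, $\frac\epsilon2$ and $\frac\epsilon4$. ■

## Lower Bound

**Theorem 11 (Necessary Interaction)** *Let $k\ge2$, $C\ge0$ and $0<\epsilon\le\frac1{80}$. Put*

$$L=\left\lceil\log_2\frac{100\,n^2kT^2(T+C)}{\epsilon^3}\right\rceil,$$

*and suppose that $n,T\ge16L$. There is a finite family of OCOMDPs with $n$ states, $k$ ordinary actions and cost $C$, sharing $r$ and an initial distribution $b_0$, with the following property. If a policy $\bar\pi$ and a number $N$ satisfy $U_{M'}(b_0,\bar\pi,N)\ge U^*_M-\epsilon$ for every member, then*

$$N\ge c_0\,\frac{n^{3/2}kT^2(T+C)}{\epsilon^3L^{9/2}},$$

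*where $c_0>0$ is an absolute constant.*

In these models a hidden bit earns reward when it is biased upward. One secret state-action choice adds a small bias. The bit is then scrambled by a key, and survives only if the agent enters a secret code. The bias can be added only while the environment holds a charge, which is expensive to build and is destroyed by observation.

Let $m$ be the largest power of two with $m\le\frac n{8L}$, and set

$$T_0=\log_2m+L+3,\quad R=\Big\lfloor\frac T{4T_0}\Big\rfloor,\quad H=\frac T{32L},\quad\gamma=80\epsilon,\quad\eta=\frac\gamma R.$$

We have $L\ge26$ and $\log_2m\le L/2$. It follows that

$$T_0\le2L\le\frac T8,\qquad m\ge\frac n{16L},\qquad R\ge\frac T{16L}\ge1,\qquad H\ge\frac12.\tag{6}$$

**Definition 12 (Hard Family)** *The nodes are hub, fork, save, spend, the vertices of a complete binary tree with $m$ leaves, and the gates $g_1,\dots,g_L$. A state consists of a node, a charge $x\in\{0,1\}$ and a bit $y\in\{\pm1\}$. At a gate it also has a label $j\in\{1,\dots,m\}$. The reward is*

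$$r=\tfrac12-\tfrac{1-x}4\ \text{ at save},\qquad r=\tfrac12+\tfrac{x+y}4\ \text{ at spend},\qquad r=\tfrac12\ \text{ elsewhere}.$$

*Let $A=\{0,\dots,k-1\}$ and $\bar a=\min\{a,1\}$. An ordinary action moves the node as follows, where $g_{L+1}$ means hub.*

| node | $\bar a=0$ | $\bar a=1$ |
|---|---|---|
| hub | save | fork |
| fork | root of the tree | spend |
| save | save | hub |
| spend | save | spend |
| internal tree vertex | left child | right child |
| leaf | $g_1$ | $g_1$ |
| $g_l$ | $g_{l+1}$ | $g_{l+1}$ |

*A door is a pair of a leaf and an ordinary action. A member of the family is specified by a secret door, a code $c\in\{0,1\}^L$ and a key $\kappa\in\{\pm1\}^m$. Ordinary actions change the other components only as follows, with independent random draws.*

- *At save, a charge of $0$ becomes $1$ with probability $\frac1{4H}$, and the bit is redrawn uniformly.*
- *At spend, a charge of $1$ becomes $0$ with probability $\frac1{4H}$.*
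- *At a leaf, a uniform label $j$ is drawn. If $x=1$ and the secret door is used, the bit is first replaced, with probability $\frac1R$, by a fresh sign of mean $\gamma$, and is then multiplied by $\kappa_j$. Otherwise the bit is redrawn uniformly.*
- *At $g_l$, the bit is redrawn uniformly if $\bar a\ne c_l$. If $l=L$ and $\bar a=c_L$, it is multiplied by $\kappa_j$.*

*The distribution $b_0$ has node hub, charge $0$ and a uniform bit. The action $\alpha$ leads from every state to a fresh draw from $b_0$.*

This uses $4(2m+3+Lm)\le8Lm\le n$ states. We reach exactly $n$ by adding copies of one state which no transition enters.

Two facts drive the proof. First, the charge acts as a potential worth $H$, as in reward shaping (Ng, Harada, & Russell 1999). If $a_i$ is ordinary, inspection of the cases gives

$$r(s_i)=\tfrac12+\tfrac14y_iI_{[s_i\text{ is at spend}]}+H\,\mathbf E[x_i-x_{i+1}\mid s_i,a_i].\tag{7}$$

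If $a_i=\alpha$, the left side is at most the right side, since $x_{i+1}=0$ and $H\ge\frac14$. It is smaller by exactly $H$ when $\alpha$ is taken at a gate with charge $1$. We call such an observation *expensive*.

Second, define the *decoded bit* to be $\kappa_jy$ at gates and $y$ elsewhere. Fix a member of the family, and condition on the history and on all charges so far. These determine the node. No observation has been made since the last draw from $b_0$, and the charge evolves independently of the bit and the label. Hence the label, if present, is uniform and independent of the decoded bit.

The conditional mean $\mu$ of the decoded bit becomes $0$ at each uniform redraw. At each use of the secret door with charge $1$, it changes by

$$\mu\mapsto\Big(1-\frac1R\Big)\mu+\frac\gamma R.\tag{8}$$

All other steps preserve it. In particular, $0\le\mu\le\gamma$ in any run from $b_0$.

**Lemma 13 (Benchmark)** *Every member of the family has $U^*_M\ge\frac12+3\epsilon$.*

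**Proof** We give one action sequence which achieves this from every state. Take action $0$ for $\lfloor T/4\rfloor$ steps, and then action $1$. Next make $R$ rounds from hub to hub, using the secret door and the correct code. Each round takes $T_0$ steps. After that, always take action $1$.

Repeating action $0$ reaches save within $T_0$ steps from any node, and never enters spend. At least $T/8$ actions are thus taken at save. The rounds begin with a uniform bit independent of the charge, and the charge is $1$ with probability at least $1-e^{-T/(32H)}=1-e^{-L}$. By (8), the mean of the bit after the rounds is at least

$$(1-e^{-L})(1-e^{-1})\gamma\ge0.6\gamma.$$

The node spend is reached by time $T/2+3$, so at least $T/3$ of the states $s_1,\dots,s_T$ are there. Append one more action $1$ to define $x_{T+1}$. Then $\mathbf Ex_{T+1}\le e^{-T/(12H)}\le e^{-L}\le\epsilon$. Summing (7) over $i=1,\dots,T$, the expected total reward is at least

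$$\frac T2+\frac14\cdot\frac T3\cdot0.6\gamma-H\epsilon\ge T\Big(\frac12+3\epsilon\Big).\qquad■$$

Now fix a policy $\bar\pi$, run for $N$ steps from $b_0$. Let $Z$ be its number of expensive observations. Let $O$ be the event that it *opens the lock*, meaning that some complete pass through $g_1,\dots,g_L$ spells $c$.

Before the lock is opened, $\mu=0$ except in one situation: the state is at a gate, the charge is $1$, the current pass began at the secret door, and its letters so far agree with $c$. In that situation $\mu=\eta$. We call an observation made there *informative*. Every informative observation is expensive.

**Lemma 14 (Learner's Return)** *In every member of the family,*

$$N\Big(U_{M'}(b_0,\bar\pi,N)-\frac12\Big)\le20\epsilon N\Pr(O)-(H+C)\,\mathbf EZ.$$

**Proof** Append an ordinary action at time $N$, and sum (7), or its version for $\alpha$, over $i=1,\dots,N$. The charge terms contribute $H\,\mathbf E[x_1-x_{N+1}]\le0$, since $x_1=0$. At spend we have $\mu=0$ before the lock is opened and $\mu\le\gamma$ afterwards. So the bit terms contribute at most $\frac\gamma4N\Pr(O)$. Each expensive observation loses $H$ in this sum and costs a further $C$. ■

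**Lemma 15 (Search)** *Draw the secret door, the code and the key uniformly and independently. For every $K>0$,*

$$\Pr(O\text{ and }Z\le K)\le N2^{-L}+\frac1{100}+\frac{50K\eta^2}{m^{3/2}k}.$$

**Proof** Until the lock is opened, the histories and charges can be generated as follows. Prepare a list of pairs $(j,y)$ which, given $\kappa$, are independent with distribution

$$\rho_\kappa(j,y)=\frac{1+\eta\kappa_jy}{2m}.$$

Nodes and charges evolve by their usual rules. An informative observation shows the next pair on the list. Any other observation shows a fresh uniform bit and, at a gate, a fresh uniform label.

Let $B=\lfloor\sqrt m/(50\eta^2)\rfloor$. Let $E$ be the event that, within $N$ steps and having made at most $K$ expensive observations, the agent opens the lock or asks for pair number $B+1$. This event contains the one in the lemma. It depends on the key and the list only through the first $B$ pairs.

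Compare the distribution of these $B$ pairs, averaged over $\kappa$, with the uniform distribution. For independent uniform keys $\kappa,\kappa'$, their chi-square divergence satisfies

$$1+\chi^2=\mathbf E\Big(1+\frac{\eta^2\kappa^\top\kappa'}m\Big)^B\le\cosh^m\!\Big(\frac{B\eta^2}m\Big)\le\exp\Big(\frac{B^2\eta^4}{2m}\Big)\le e^{1/5000}.$$

Their total variation distance is at most $\frac12\sqrt{\chi^2}\le\frac1{100}$. Replacing the list by a uniform one thus changes $\Pr(E)$ by at most $\frac1{100}$.

With a uniform list, all observed bits and labels are uniform. Continue in this way for all $N$ steps, even if the lock is opened. The resulting run is independent of the secret door and the code. It contains at most $N$ complete passes, so it opens the lock with probability at most $N2^{-L}$.

Each of its first $\lfloor K\rfloor$ expensive observations belongs to a pass through a single door, and so is informative with probability at most $\frac1{mk}$. By Markov's inequality, the probability that $B+1$ of them are informative is at most

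$$\frac K{mk(B+1)}\le\frac{50K\eta^2}{m^{3/2}k}.\qquad■$$

**Proof (Theorem 11: Necessary Interaction)** If $N>2^L/100$, the claim follows from the definition of $L$. Assume otherwise.

By Lemma 13, the return of $\bar\pi$ is at least $\frac12+2\epsilon$ in every member. Lemma 14 then gives

$$\Pr(O)\ge\frac1{10},\qquad\mathbf EZ\le\frac{20\epsilon N}{H+C}.$$

Take $K=400\epsilon N/(H+C)$. Markov's inequality gives $\Pr(Z>K)\le\frac1{20}$, so $\Pr(O\text{ and }Z\le K)\ge\frac1{20}$ in every member. Averaging over the family and applying Lemma 15,

$$\frac{50K\eta^2}{m^{3/2}k}\ge\frac1{20}-\frac2{100}=\frac3{100}.$$

Substituting $K$ and $\eta=80\epsilon/R$ shows that $N$ is at least an absolute constant times

$$\frac{m^{3/2}kR^2(H+C)}{\epsilon^3}.$$

The theorem follows from (6) and $H+C\ge(T+C)/(32L)$. ■

## Discussion

### Unknown Rewards

Suppose that $r(s)$ is revealed only when $s$ is observed. In each phase, DF-MAX can plan with reward $1$ at the states not seen before that phase. Optimism is preserved, and Lemma 10 holds with $G_j$ computed from these rewards.

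The overestimate in a phase is at most the expected number of visits which a full run of its plan makes to unseen states. That number is $2T/p$ times the probability that the phase is a probe with $\xi=1$ and an unseen $\sigma'$. At most $n$ such probes can occur. The return therefore drops by at most $2n/(pJ)\le\epsilon/8$, which the proof of Theorem 4 has to spare.

### Competing with the UMDP Only

If the target is $U^*_M$, we can restrict plans and hypotheses to ordinary actions. The action $\alpha$ is then taken once per probe, or $\tilde O(n^2kT^2/\epsilon^2)$ times in expectation. In this version the analysis never uses $P_\alpha$. The guarantee thus holds even if, after each observation, an adversary who knows the past chooses the next state.

### Open Questions

Theorems 4 and 11 place the exponent of $n$ between $3/2$ and $2$, and we have not determined it. The lower bound needs room for a code of logarithmic length, so it does not settle the case where $n$ or $T$ is smaller than that.

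Our results concern interaction only. DF-MAX optimizes over hypotheses and finds fixed points, and we claim no polynomial bound on its running time. Even planning in a known UMDP is NP-hard (Papadimitriou & Tsitsiklis 1987). It remains open whether the same interaction complexity is attainable in polynomial time given a planning oracle.
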